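# Separating Binary Strings from a Single String is W[2]-Hard: A Short Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lancia, Mathieson and Moscato proved that deciding whether $k$ wildcard patterns can match every string of one set, and no string of another, is W[2]-hard for the parameter $k$, already for binary strings and one forbidden string. Their proof rests on the W[2]-hardness of Dominating Set, and so on a gadget construction of Downey and Fellows. We give a short proof directly from Weighted CNF Satisfiability, which we take as the defining problem of W[2]. The reduction needs no graph, no ordering of the variables and no encoding of the gaps between true variables. It keeps the parameter $k$, and it runs in $k^k$ times polynomial time rather than in polynomial time.

## 1. Introduction

Describing one collection of strings by a few patterns that exclude another collection is a basic task in data analysis. Lancia, Mathieson and Moscato [9] studied it under the name Pattern Identification, with applications to genetic markers of disease and to recombination in evolutionary algorithms. This note simplifies the proof of their main hardness theorem.

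### 1.1. The Central Problem

A pattern is a string in which some positions hold a wildcard $*$. We are given a set $G$ of good strings and a set $B$ of bad strings over an alphabet $\Sigma$. We seek at most $k$ patterns that together match all of $G$ and nothing in $B$. Theorem 3.1 of [9] states that this problem is W[2]-hard for the parameter $k$, even with $|\Sigma|=2$ and $|B|=1$.

### 1.2. Our Contribution

The restricted problem is Hitting Set in different notation (Lemma 3.2). A reduction from Hitting Set, or from its special case Dominating Set, therefore leaves nearly all the work to the cited hardness result. That work consists of expressing an arbitrary CNF formula, negations included, by covering constraints. This is the step we simplify.

The classical construction lists the true variables in order and also selects the gaps between consecutive ones. A negative literal is then witnessed by the gap containing its variable. We dispense with these witnesses. When only $k$ variables are true, a clause with more than $k$ negated variables cannot fail. Any other clause can fail in at most $k^k$ ways, and one string rules out each way. Table 1 compares the two proofs from the same starting problem.

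| | Proof through [4] and [9] | Proof given here |
|---|---|---|
| Construction | formula to graph to strings | formula to strings |
| A solution selects | $k$ variables and $k$ gaps | $k$ variables |
| Order on the variables | needed | not needed |
| Constraints between selections | each gap agrees with both its ends | the variables are distinct |
| New parameter | $2k$ | $k$ |
| Running time | polynomial | $k^k\cdot$ polynomial |

*Table 1: Two routes from Weighted CNF Satisfiability to Pattern Identification with a binary alphabet and one bad string.*

### 1.3. Related Work

Over a binary alphabet a pattern is a conjunction of literals, so Pattern Identification asks for a $k$-term DNF consistent with labelled examples. Pitt and Valiant [11] prove this NP-hard already for $k=2$, but with an unbounded number of bad strings.

Haussler [8] uses the incidence vectors of a set system, together with one example of the opposite label, to show that finding a shortest consistent conjunction is NP-hard. Brand, Ganian and Simonov [2, Section 5] use the same encoding of Hitting Set in parameterized learning. The reduction in [9] applies it to the closed neighbourhoods of a graph. Lemma 3.2 is a condensed form of this known argument, and we claim no novelty for it.

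Downey and Fellows [4] prove that Dominating Set is W[2]-hard by the gap construction described above, which is also sketched in [6]. The textbook treatment of Flum and Grohe [7, Chapter 7] likewise removes negations by recording pairs of consecutive true variables. These are the simplest earlier proofs of this step that we know.

Two of our ingredients are standard. One is to force a single choice from each of $k$ blocks by a tight budget. The other is to forbid a pair of choices by requiring one of their alternatives. Both appear in the reduction from Multicolored Independent Set to Dominating Set in Cygan et al. [3, Chapter 13], which gives W[1]-hardness. Our point is that they handle all CNF formulas once the clauses that cannot fail are deleted. We know of no earlier appearance of this argument, although it is elementary enough that it may be folklore.

## 2. Preliminaries and Definitions

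We write $[k]=\{1,\dots,k\}$, and $g[h]$ for the symbol of a string $g$ at position $h$. A set $S$ of variables *satisfies* a formula if the formula holds when exactly the variables in $S$ are true.

> **Weighted CNF Satisfiability**
>
> *Instance:* A CNF formula $\varphi$ over a variable set $X$, and an integer $k\ge 0$.
>
> *Question:* Does some $S\subseteq X$ with $|S|=k$ satisfy $\varphi$?

The parameter is always $k$. A *parameterized reduction*, written $\le_{FPT}$, maps an instance $I$ with parameter $k$ to an equivalent instance with parameter at most $f(k)$, in time $f(k)|I|^{O(1)}$, for some computable $f$.

As in [10], W[2] is the class of problems with a parameterized reduction to Weighted CNF Satisfiability. By the normalization theorem [4, 5], this is the same class as the one originally defined by circuits of weft two.

**Definition 2.1 (Pattern).** A *pattern* is an element $p$ of $(\Sigma\cup\{*\})^n$. It is *compatible* with $g\in\Sigma^n$ if $p[h]\in\{g[h],*\}$ at every position $h$.

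**Definition 2.2 (Separation).** A set $P$ of patterns *separates* $(G,B)$ if each string of $G$ is compatible with some member of $P$, and no string of $B$ is compatible with any member of $P$.

> **Pattern Identification**
>
> *Instance:* A finite alphabet $\Sigma$, disjoint sets $G,B\subseteq\Sigma^n$, and an integer $k\ge0$.
>
> *Question:* Can $(G,B)$ be separated by at most $k$ patterns?

**Definition 2.3 (Hitting Set).** We identify a binary string with the set of positions at which it has a $1$. A set of positions is a *hitting set* for $G\subseteq\{0,1\}^n$ if it meets every member of $G$.

## 3. Hard Cases of the Pattern Identification Problem

**Theorem 3.1** ([9, Theorem 3.1])**.** *With parameter $k$, the restriction of Pattern Identification to $|\Sigma|=2$ and $|B|=1$ is W[2]-hard.*

**Lemma 3.2.** *Let $G\subseteq\{0,1\}^n\setminus\{0^n\}$. Then $(G,\{0^n\})$ can be separated by at most $k$ patterns if and only if $G$ has a hitting set of size at most $k$.*

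*Proof.* Let $e_h$ be the pattern with $1$ at position $h$ and $*$ elsewhere. A pattern incompatible with $0^n$ has a $1$ at some position $h$, and replacing it by $e_h$ loses no compatible string while still excluding $0^n$. So it suffices to consider sets of the form $\{e_h : h\in H\}$. Such a set separates $(G,\{0^n\})$ exactly when $H$ is a hitting set for $G$. ∎

**Lemma 3.3.** *Weighted CNF Satisfiability $\le_{FPT}$ Pattern Identification with $\Sigma=\{0,1\}$ and $B=\{0^n\}$.*

| Strings | Row 1 ($u\,v\,w$) | Row 2 ($u\,v\,w$) |
|---|:---:|:---:|
| $G$, type 1 | `111` | `000` |
| | `000` | `111` |
| $G$, type 2 | `011` | `011` |
| | `101` | `101` |
| | `110` | `110` |
| $G$, type 3 | `011` | `001` |
| | `001` | `011` |
| $B$ | `000` | `000` |
| $P$ | `1**` | `***` |
| | `***` | `**1` |

*Figure 1: The reduction for $k=2$ and $\varphi=(\neg u\vee w)\wedge(\neg u\vee\neg v\vee\neg w)$. Each line is one string or pattern of length six. The second clause is deleted. The patterns in $P$ represent the satisfying set $\{u,w\}$.*

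*Proof.* Let $(\varphi,k)$ be an instance with variable set $X$ and $m$ clauses. We may assume that $1\le k<|X|$ and that no clause is empty, since any other instance can be decided in polynomial time and mapped to a fixed Yes or No instance.

Delete every clause with more than $k$ distinct negated variables. Every set of $k$ variables satisfies such a clause, so the answer is unchanged.

The positions of our strings are the $n=k|X|$ cells of the array $[k]\times X$. Let
$$N_{i,x}=\{i\}\times(X\setminus\{x\})$$
be row $i$ with the cell $(i,x)$ removed. Put $B=\{0^n\}$, and let $G$ consist of the following strings, written as sets of positions:

1. the row $\{i\}\times X$, for each $i\in[k]$;
2. the set $N_{i,x}\cup N_{j,x}$, for each $x\in X$ and $1\le i<j\le k$;
3. the set
$$([k]\times A)\ \cup\ N_{i_1,y_1}\cup\dots\cup N_{i_t,y_t},$$
for each clause $\bigl(\bigvee_{x\in A}x\bigr)\vee\neg y_1\vee\dots\vee\neg y_t$, written with distinct $y_1,\dots,y_t$, and each tuple $(i_1,\dots,i_t)\in[k]^t$.

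A clause with $t=0$ contributes the single set $[k]\times A$. Figure 1 shows an example.

All these sets are nonempty, so $G$ and $B$ are disjoint. Since $t\le k$, there are at most $k+k^2|X|+mk^k$ of them, and the construction takes $k^k$ times polynomial time.

The $k$ rows are disjoint. Hence the sets of at most $k$ positions that meet every string of type 1 are exactly the sets
$$H=\{(1,a_1),\dots,(k,a_k)\},\qquad a_1,\dots,a_k\in X.$$

*Claim 3.4.* Such an $H$ is a hitting set for $G$ if and only if $S=\{a_1,\dots,a_k\}$ has $k$ elements and satisfies $\varphi$.

The set $H$ misses $N_{i,x}$ exactly when $a_i=x$. It therefore misses some string of type 2 exactly when two of the $a_i$ coincide.

Likewise, $H$ misses the string of type 3 for a given clause and tuple exactly when
$$S\cap A=\emptyset\quad\text{and}\quad a_{i_1}=y_1,\ \dots,\ a_{i_t}=y_t.$$
Some tuple has this property exactly when $S\cap A=\emptyset$ and $y_1,\dots,y_t\in S$, that is, when $S$ falsifies the clause. This proves the claim.

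Thus $(\varphi,k)$ is a Yes instance if and only if $G$ has a hitting set of size at most $k$. By Lemma 3.2, this holds if and only if $(\{0,1\},G,B,k)$ is a Yes instance. ∎

*Proof of Theorem 3.1.* Every problem in W[2] reduces to Weighted CNF Satisfiability. Compose that reduction with the one in Lemma 3.3. ∎

The other two hardness results announced in the abstract of [9] follow from Lemma 3.2 alone. The encoding is the one used there, but it needs no separate correctness proof.

**Corollary 3.5** ([9, Theorem 3.10])**.** *Pattern Identification is NP-complete, and minimizing the number of patterns is APX-hard, even when $\Sigma=\{0,1\}$, $B=\{0^n\}$ and each good string has exactly two $1$s.*

*Proof.* At most $|G|$ patterns are ever needed, and separation can be checked in polynomial time, so the problem is in NP.

Finding a smallest set of vertices that meets every edge of a graph is NP-hard and APX-hard, even for cubic graphs [1]. Given a graph on $[n]$, let $G$ be its edge set, read as binary strings. The hitting sets for $G$ are the vertex covers. The proof of Lemma 3.2 converts between hitting sets and separating sets in polynomial time, without increasing size in either direction. It therefore preserves both the optimum and approximation ratios. ∎

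### 3.1. Containment

Read in the other direction, Lemma 3.2 gives the matching upper bound for the restricted problem.

**Corollary 3.6.** *With parameter $k$, the restriction of Pattern Identification to $|\Sigma|=2$ and $|B|=1$ is W[2]-complete.*

*Proof.* Hardness is Theorem 3.1. For containment, rename the symbols at each position so that the bad string is $0^n$, and form the formula $\bigwedge_{g\in G}\bigvee_{h\in g}z_h$ over the variables $z_1,\dots,z_n$. Supersets of hitting sets are hitting sets. So by Lemma 3.2, at most $k$ patterns suffice exactly when some set of $\min(k,n)$ variables satisfies this formula. ∎

## 4. Discussion

If the W[2]-hardness of Hitting Set is granted, or used as the definition of W[2], then the four sentences of Lemma 3.2 already prove Theorem 3.1. Relative to that assumption we have only shortened the known argument. The substantive saving is Lemma 3.3, which proves the assumed result as well. Its correctness comes down to the single fact that $H$ misses $N_{i,x}$ exactly when $a_i=x$.

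The comparison in Table 1 begins at Weighted CNF Satisfiability. The equivalence between this definition of W[2] and the circuit definition is a separate theorem, whose usual proofs also use a gap encoding. We do not reprove or simplify it.

The price of the simpler construction is the factor $k^k$. Parameterized reductions allow such a factor, so Theorem 3.1 is obtained at full strength. Corollary 3.5, which needs a polynomial-time reduction, does not use Lemma 3.3.

## 5. Conclusion and Future Directions

Three explicit families of binary strings, set against the single bad string $0^n$, suffice to express Weighted CNF Satisfiability with the same parameter. When the number of negated variables per clause is bounded by a constant, the construction takes polynomial time. We leave open whether an equally short construction, again without gaps, takes polynomial time on all formulas.
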